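# Optimal parallel simulation of adaptive queries to fermionic and phase-covariant bosonic Gaussian channels

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Li and Yang showed that one layer of parallel queries suffices for optimal tomography of unitary channels, and applied their probe to fermionic linear optics. We show that one layer suffices for every task on two classes of noisy Gaussian channels, at a cost linear in that of the adaptive strategy. For an unknown fermionic Gaussian channel with $m$ input modes, $O(m^{3/2}n/\sqrt\varepsilon)$ parallel queries simulate any $n$-query sequential strategy, Gaussian or not, to diamond error $\varepsilon$. For an unknown phase-covariant bosonic Gaussian channel, $n+m$ parallel queries carrying $O(m^2E/\sqrt\varepsilon)$ photons simulate any $n$-query strategy that sends at most $E$ photons in total. The probes do not depend on the channel or on the task.

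For $\varepsilon$ below an absolute constant, and $n\ge E$ in the bosonic case, the fermionic query count and the bosonic photon count are optimal up to constants among simulators that query before the input arrives. The factor $m^{3/2}$ is optimal up to $O(\sqrt{\log m})$ even for decision problems, when the number of output modes is unrestricted. Our main tool is a reusable form of port-based teleportation whose correction is a network of beam splitters.

## 1 Introduction

A linear-optical device with loss, gain or thermal noise is described by a Gaussian channel. An experimenter who wants to estimate, test or use an unknown device of this kind can arrange the queries in two ways. A *sequential* strategy performs arbitrary quantum operations between consecutive queries, and so can use feedback, multiple passes and error correction. A *parallel* strategy sends one entangled probe through all copies of the device at once and then processes the output.

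He, Li and Yang [HLY26] constructed a parallel strategy that learns a $d$-dimensional unitary to diamond distance $\varepsilon$ with $O(d^2/\varepsilon)$ queries, which is optimal even among sequential strategies [HKOT23]. Using skew Howe duality, they also learned an $m$-mode fermionic linear-optical unitary (FLO) with $O(m^2/\varepsilon)$ parallel queries. For a noiseless FLO, this parallelizes every task: one learns the device to accuracy $O(1/n)$ and runs the $n$-query strategy on the estimate, at a cost of $O(m^2n)$ queries.

Noise breaks this argument. Even a loss rate takes order $n^2$ queries to learn to accuracy $1/n$, and this quadratic loss is the entire gap between Heisenberg and standard scaling. We therefore ask:

> *Can one layer of parallel queries to an unknown noisy Gaussian channel replace $n$ adaptive queries, for every task, at a cost linear in $n$? How must the overhead grow with the number of modes?*

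We answer both questions for fermionic Gaussian channels and for phase-covariant bosonic ones. Both classes are defined in Section 2.1.

A *parallel simulator* prepares a probe, sends $N$ of its registers through the unknown channel $\mathcal E$ simultaneously, and stores the result. It then answers $n$ queries one after another, using only fixed operations on the stored state and the query register. It knows the numbers of input and output modes, but neither $\mathcal E$ nor the strategy asking the queries. A sequential strategy $\mathfrak S$ may have quantum input and output. We write $\mathfrak S(\mathcal E)$ for the channel that it implements, and $\widetilde{\mathfrak S}(\mathcal E)$ for the channel obtained when the simulator answers its queries.

**Theorem 1.1 (Fermions).** *Let $m,n\ge1$ and $0<\varepsilon\le1$. For any number of output modes, there is a parallel simulator with*
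$$N\le \frac{6\,(m+1)^{3/2}\,n}{\sqrt\varepsilon}$$
*queries such that $\|\widetilde{\mathfrak S}(\mathcal E)-\mathfrak S(\mathcal E)\|_\diamond\le\varepsilon$ for every fermionic Gaussian channel $\mathcal E$ with $m$ input modes and every $n$-query sequential strategy $\mathfrak S$. Its probe depends only on $m$, $n$ and $\varepsilon$.*

The input space has dimension $2^m$, and an FLO already has order $m^2$ parameters. The overhead is smaller than both, and it does not depend on the output or on the noise.

For bosons, the natural resource is the number of photons sent into the device. A strategy has *photon budget $E$* if measuring the photon number of each query, just before it is made, would give outcomes that sum to at most $E$ with certainty. This is required for every input and every phase-covariant Gaussian channel.

**Theorem 1.2 (Bosons).** *Let $m,n\ge1$ and $0<\varepsilon\le1$, and let $\mathcal E$ range over phase-covariant bosonic Gaussian channels with $m$ input modes.*

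*(a) For every integer $E\ge1$, there is a parallel simulator with $n+m$ queries, carrying at most $18m^2E/\sqrt\varepsilon$ photons in total, such that $\|\widetilde{\mathfrak S}(\mathcal E)-\mathfrak S(\mathcal E)\|_\diamond\le\varepsilon$ for every $\mathcal E$ and every $n$-query strategy with photon budget $E$.*

*(b) For every $\bar E\ge1$, there is a parallel simulator with $n+m$ queries, carrying $O(m^2\bar E\,\varepsilon^{-9/2})$ photons, with the following property. Whenever the mean photon numbers of the $n$ queries of a strategy, on a given channel and input, sum to at most $\bar E$, the simulated and true outputs differ by at most $\varepsilon$ in trace norm.*

**Theorem 1.3 (Lower bounds).** *Let $m,n\ge1$.*

*(a) For $\varepsilon\le10^{-8}$, every simulator with the guarantee of Theorem 1.1 makes at least $m^{3/2}n/(240\sqrt\varepsilon)$ queries, even if $\mathcal E$ is promised to be a passive unitary.*

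*(b) For $\varepsilon\le10^{-8}$ and $n\ge E$, if a simulator with the guarantee of Theorem 1.2(a) sends at most $P$ photons, in any number of queries, then $P\ge m^2E/(240\sqrt\varepsilon)$. This also holds for passive unitaries.*

*(c) For $m$ above an absolute constant, there is a promise decision problem about fermionic Gaussian channels with $m$ input modes and $m+2^{m+1}$ output modes that $44n$ sequential queries solve with probability $2/3$, while every parallel strategy needs more than $m^{3/2}n/(100\sqrt{\ln m})$ queries.*

Thus the largest factor that adaptivity can save on a decision problem about fermionic Gaussian channels with $m$ input modes is $m^{3/2}$, up to $O(\sqrt{\log m})$. All our bounds concern queries and photons. The simulators are non-Gaussian, and we do not bound their gate complexity. Bosonic channels with phase-sensitive squeezing or displacements are not covered.

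### 1.1 Prior work

We know of no earlier simulation for either class whose cost is linear in that of the strategy and polynomial in the number of modes.

**Parallel versus sequential strategies.** Parallel strategies are optimal for covariant estimation of a unitary representation [CDP08]. They are optimal up to constants for tomography of unitaries [HLY26] (see also [SZ26]) and of general channels [CO26]. They are asymptotically optimal for the quantum Fisher information of one parameter [KGAD23], although they can be strictly weaker for discrimination [HHLW10]. Each of these results concerns a particular task. Parallel queries can be converted approximately into sequential queries to a random dilation, with overhead polynomial in the input dimension [YNU+25]. That dimension is exponential in $m$ for fermions and infinite for bosons.

**Teleportation as channel simulation.** Port-based teleportation [IH08] retrieves one use of an arbitrary channel from parallel uses, because its correction only selects a port. Its optimal error is $\Theta(d^4/N^2)$, by a correspondence with unitary estimation [YKS+26]. It therefore needs order $4^m$ ports for $m$ fermionic modes. Strelchuk, Horodecki and Oppenheim [SHO13] considered other correction groups and the reuse of the resource; see also [KGB+25]. These works are the closest antecedents of Section 3. For bosons, continuous-variable teleportation [BK98] is the usual way to remove adaptivity [PL17]. It uses a fresh squeezed state for each query and is exact only at infinite energy.

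**Other ingredients.** Our probes are built from the Slater determinants of [HLY26]. A wavefunction on a group is the standard model of a quantum reference frame [BRS07], and Åberg [Åbe14] showed how to reuse one for $\mathsf U(1)$. Howe duality has recently been used for Gaussian state tomography [CFG+26] and for Fourier transforms on unitary groups [SH26]. Lemma 6.1 is an inequality of Barnum–Knill type [BK02]. It replaces the optimality of measure-and-operate retrieval [BCD+10], which needs an invariant prior.

### 1.2 Applications

#### 1.2.1 Bounded-error tasks

A *task* assigns a set of acceptable classical outputs to each channel in a family. Examples are estimation, discrimination, testing and tomography.

**Corollary 1.4.** *Suppose that an $n$-query sequential strategy solves a task with probability at least $3/4$ on a family of channels with $m$ input modes. Then a parallel strategy solves it with probability at least $2/3$, using*

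1. *at most $15(m+1)^{3/2}n$ queries, if the channels are fermionic Gaussian;*
2. *$n+m$ queries and $O(m^2\bar E)$ photons, if the channels are phase-covariant bosonic Gaussian and the strategy sends at most $\bar E$ photons on average into each of them, where $\bar E\ge1$.*

*Proof.* Take $\varepsilon=1/6$ in Theorem 1.1 or Theorem 1.2(b). Probabilities change by at most $1/12$. ∎

In particular, fix a family of fermionic Gaussian channels. If any sequential strategy achieves Heisenberg scaling on it with probability $3/4$, then a parallel strategy does so with probability $2/3$, using a probe that knows nothing about the noise. For single-mode attenuators, amplifiers and thermal-noise channels, adaptivity and multiple passes save at most an absolute constant factor in the number of incident photons, in the sense of the corollary.

#### 1.2.2 Storage and retrieval

With $n=1$, Theorem 1.1 stores a fermionic Gaussian channel using $O(m^{3/2}/\sqrt\varepsilon)$ queries, for later use on an arbitrary state. Ordinary port-based teleportation needs $\Theta(4^m/\sqrt\varepsilon)$ queries. With $m=n=1$, Theorem 1.2 stores a single-mode phase-covariant Gaussian channel using two queries and $P$ photons. The retrieval error is $O(E^2/P^2)$ on inputs with at most $E$ photons.

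### 1.3 Technical overview

**Beam splitters as corrections.** Copies of an arbitrary channel commute with permutations of the ports. Copies of our Gaussian channels also commute with beam splitters that mix the ports. These form the group $\mathsf O(N)$ for fermions and $\mathsf U(N)$ for bosons. By Howe duality, the probes invariant under this group are wavefunctions $f$ on the much smaller group $G$ of linear-optical unitaries acting on one port.

We construct a measurement on the reference half of the probe and the query register whose outcome is a beam-splitter network. After the correction, the first port holds the query state, rotated by the argument $W$ of the wavefunction. The other ports are again in an invariant state, so the step can be repeated. The strategy sees exactly the channel "$W$, then $\mathcal E$", with the *same* random $W$ in all $n$ queries and with density $|f(W)|^2$.

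**The exponent $3/2$.** For fermions, a Slater determinant makes each of the $m$ rotation angles of $W$ of order $m/N$. This gives a diamond distance of order $m^2/N$ from the identity, which is the scale in tomography. However, the strategy does not know $W$, so a hybrid argument needs only the average infidelity. That is of order $m(m/N)^2$, and the total error is $O(n^2m^3/N^2)$.

**Lower bounds.** A stored state that allows one to apply $U^n$ also allows one to estimate it. The stored state is a low-degree polynomial in $U$, and such polynomials cannot concentrate on small sets. For the decision problem, the channel also emits a quantum state with which one can check that $U^n$ was applied.

## 2 Preliminaries

We write $\mathrm{Ad}_X(\rho)=X\rho X^\dagger$ and $|X\rangle\!\rangle=\sum_{i,j}X_{ij}|i\rangle|j\rangle$, so that $(Y\otimes Z)|X\rangle\!\rangle=|YXZ^{\mathsf T}\rangle\!\rangle$. The Schatten norms are $\|\cdot\|_p$, and the diamond norm is unnormalized. Inverses are taken on supports. Integrals over compact groups use normalized Haar measure, and $\mathrm d\nu=\mathrm d\theta/2\pi$ on $(-\pi,\pi]$. For $W\in\mathsf U(m)$, let $\vartheta(W)$ be the largest absolute value of an eigenphase.

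### 2.1 Gaussian channels

In both settings there is an input space $\mathcal H$, a compact group $G$, and a representation $\pi$ of $G$ on $\mathcal H$.

**Fermions.** Here $\mathcal H=\mathcal F_m=\wedge^\bullet\mathbb C^m$, with Majorana operators $\gamma_1,\dots,\gamma_{2m}$ and parity operator $\mathrm{Par}$. We identify $\mathcal F_a\otimes\mathcal F_b$ with $\mathcal F_{a+b}$ by $x\otimes y\mapsto x\wedge y$. As in [HLY26], tensor products are ordinary ones and no superselection rule is imposed.

The group $G=\mathsf{Spin}(2m)$ is generated by the operators $e^{t\gamma_a\gamma_b}$ with $a\ne b$, and $\pi(W)=W$. Up to phases, its elements are the parity-preserving FLOs. The *passive* FLOs are the operators $\wedge^\bullet U$ with $U\in\mathsf U(m)$. We use four standard facts.

- An element $W\in G$ rotates the Majoranas by some $R(W)\in\mathsf{SO}(2m)$. If $R(W)$ has eigenvalues $e^{\pm i\theta_j}$, then $\operatorname{tr}W=\pm2^m\prod_j\cos(\theta_j/2)$.
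- Under Haar measure, these angles have density proportional to $\prod_{j<k}(\cos\theta_j-\cos\theta_k)^2$.
- The even subspace of $\mathcal F_m$ is irreducible under $G$.
- The element $\omega=\gamma_1\cdots\gamma_{2m}$ is central in $G$, is proportional to $\mathrm{Par}$, and has $R(\omega)=-\mathbb I$.

A *fermionic Gaussian channel* appends modes in the vacuum, applies a parity-preserving FLO, and traces out some final modes (cf. [Bra05]). Parity-flipping FLOs are covered by flipping one additional discarded mode. The Kraus operators $K_a$ are indexed by the occupation strings $a$ of the discarded modes. They satisfy
$$\mathrm{Par}\,K_a=(-1)^{|a|}K_a\,\mathrm{Par}. \tag{1}$$

**Bosons.** Here $\mathcal H=\bigoplus_p\mathrm{Sym}^p(\mathbb C^m)$, $G=\mathsf U(m)$, and $\pi(W)=\bigoplus_p\mathrm{Sym}^p(W)$ is the passive interferometer. A *phase-covariant Gaussian channel* acts on displacement operators by
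$$\mathcal E^\dagger(\mathsf D(z))=\mathsf D(X^\dagger z)\,e^{-z^\dagger Yz},$$
where $X$ is a complex matrix and $Y\succeq\pm\frac12(\mathbb I-XX^\dagger)$ [GHG15]. The class contains all multimode interferometers with loss, phase-insensitive gain and thermal noise. It is closed under composition.

### 2.2 Howe duality

The space $\mathcal H^{\otimes N}$ is the Fock space of $\mathbb C^m\otimes\mathbb C^N$. We call its $N$ tensor factors *ports*. Let $\Gamma_N=\mathsf O(N)$ for fermions and $\Gamma_N=\mathsf U(N)$ for bosons. For $k\in\Gamma_N$, let $u_k$ be the passive unitary on $\mathcal H^{\otimes N}$ induced by $\mathbb I\otimes k$. Let $v_k$ be the analogous unitary on $N$ copies of the output space.

**Lemma 2.1 (Howe duality [How89, How95]).** *The operators $\pi(W)^{\otimes N}$ and $u_k$ commute, and*
$$\mathcal H^{\otimes N}\cong\bigoplus_{\lambda\in\Lambda_N}\mathcal W_\lambda\otimes\mathcal M_\lambda .$$
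*The $\mathcal W_\lambda$ are pairwise inequivalent irreducible representations of $G$, and the $\mathcal M_\lambda$ are pairwise inequivalent irreducible representations of $\Gamma_N$. For bosons, $\Lambda_N$ is the set of partitions with at most $\min(m,N)$ rows, $\mathcal W_\lambda$ is the corresponding polynomial representation, and the summand $\lambda$ has $|\lambda|$ photons.*

**Lemma 2.2 (Covariance).** *For a channel $\mathcal E$ in either class, one layer of $N$ queries implements a channel $\mathcal E^{[N]}$ such that*
$$\mathrm{Ad}_{v_k}\circ\mathcal E^{[N]}=\mathcal E^{[N]}\circ\mathrm{Ad}_{u_k}\qquad(k\in\Gamma_N), \tag{2}$$
$$\mathcal E^{[N]}=\mathcal E\otimes\mathcal E^{[N-1]}. \tag{3}$$
*For fermions, (3) is asserted only on states in which ports $2,\dots,N$ have a definite total parity.*

*Proof.* For bosons take $\mathcal E^{[N]}=\mathcal E^{\otimes N}$. Its matrices $X\otimes\mathbb I_N$ and $Y\otimes\mathbb I_N$ intertwine the maps $\mathbb I\otimes k$, which gives (2).

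For fermions, let $V$ be the isometry that appends the vacuum modes and applies the FLO. Then $V^{\otimes N}$ intertwines the actions of $\mathsf O(N)$. This is immediate for appending vacuum modes, and follows from Lemma 2.1 for the FLO.

Now reorder the wedge product so that all discarded modes come last. The action of $k$ becomes the tensor product of $v_k$ with a unitary on the discarded modes. Tracing these out gives a channel $\mathcal E^{[N]}$ satisfying (2). The signs from the reordering make its Kraus operators
$$\bigotimes_{r=1}^N\mathrm{Par}^{|a_1|+\dots+|a_{r-1}|}K_{a_r}. \tag{4}$$
By (1), the factors $\mathrm{Par}^{|a_1|}$ on ports $2,\dots,N$ can be moved to the input side at the cost of a sign. If these ports have definite total parity, the factors act there as another sign. This proves (3).

To implement (4), copy the parity of each input port into an ancilla bit, make the queries, and add the parity of each output port to its bit. By (1), the $r$-th query then has Kraus operators $K_a\otimes\big||a|\bmod2\big\rangle$. Apply the parity operators in (4), controlled on these bits, and discard the bits. ∎

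### 2.3 Slater densities

If $\varphi_1,\dots,\varphi_m$ are orthonormal in $L^2(\mathrm d\nu)$, then $\frac1{m!}|\det[\varphi_\ell(\theta_j)]|^2$ is a probability density. Expanding the determinant shows that
$$\mathbb E\sum_jh(\theta_j)=\sum_\ell\int h\,|\varphi_\ell|^2\,\mathrm d\nu . \tag{5}$$
The next lemma is a second-moment form of the tail estimate in [HLY26], with the same wavefunction.

**Lemma 2.3.** *For every integer $L\ge m$, there is a polynomial $g$ of degree at most $mL$ in the entries of $W\in\mathsf U(m)$ such that $\int|g|^2=1$, $|g(W^{-1})|=|g(W)|$, and*
$$\int\vartheta(W)^2\,|g(W)|^2\,\mathrm dW\le\frac{140\,m^2}{(L+1)^2}.$$

*Proof.* For $1\le\ell\le m$, put $\alpha_\ell=\ell\pi/(L+1)$, and define
$$\varphi_\ell(\theta)=\sqrt{\tfrac2{L+1}}\sum_{t=0}^{L-1}\sin((t+1)\alpha_\ell)\,e^{it\theta},\qquad g(W)=\frac{\det[\varphi_\ell(\theta_j)]}{\prod_{j<k}(e^{i\theta_j}-e^{i\theta_k})}.$$
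The $\varphi_\ell$ are orthonormal. The function $g$ is a symmetric polynomial in the eigenvalues of $W$, with real coefficients and total degree at most $mL$. This gives the degree bound and the symmetry. By Weyl's integration formula, the eigenphases have the Slater density under $|g|^2\mathrm dW$.

The three-term recurrence for sines leaves only two boundary terms in $(2\cos\theta-2\cos\alpha_\ell)\varphi_\ell(\theta)$. Each has modulus $\sqrt{2/(L+1)}\sin\alpha_\ell$. Put $a=\alpha_m$. For $2a\le|\theta|\le\pi$,
$$\cos\alpha_\ell-\cos\theta\ge\cos\tfrac\theta2-\cos\theta=2\sin\tfrac{3\theta}4\sin\tfrac\theta4\ge\frac{\theta^2}{\pi^2},$$
because $\sin x/x$ decreases on $[0,\pi]$. Hence $|\varphi_\ell(\theta)|^2\le2\pi^4a^2/((L+1)\theta^4)$ in this range. By (5),
$$\mathbb E\,\vartheta^2\le4a^2+m\cdot\frac{2\pi^4a^2}{L+1}\cdot\frac1\pi\int_{2a}^\infty\frac{\mathrm d\theta}{\theta^2}=(4+\pi^2)a^2\le\frac{140\,m^2}{(L+1)^2}.\qquad∎$$

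## 3 Constructing the simulator

### 3.1 Wavefunctions as probe states

Let $\mathcal L_N$ be the linear span of the complex conjugates of the matrix entries of the representations $\mathcal W_\lambda$, $\lambda\in\Lambda_N$. Let $D_N$ act on the summand $\lambda$ of $\mathcal H^{\otimes N}$ as the scalar $(\dim\mathcal W_\lambda/\dim\mathcal M_\lambda)^{1/2}$.

For a scalar or vector-valued function $F$ on $G$ with a finite Fourier expansion, define
$$|F\rangle_N=\int_G\big|\pi(W)^{\otimes N}D_N\big\rangle\!\big\rangle\otimes F(W)\,\mathrm dW. \tag{6}$$
This vector lives on the $N$ ports, on $N$ reference registers $R_1,\dots,R_N$, and on the space where $F$ takes its values. For bosons the integrand is a formal sum over photon numbers, of which only finitely many survive the integral.

For vector-valued $F$, we write $F\in\mathcal L_N$ if $F$ is a finite sum of elements of $\mathcal L_N$ times fixed vectors. Let $\widehat F(\lambda)=\int W_\lambda\otimes F(W)\,\mathrm dW$, where $W_\lambda$ is the action of $W$ on $\mathcal W_\lambda$. The choice of $D_N$ and Plancherel's theorem give
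$$\big\||F\rangle_N\big\|^2=\sum_{\lambda\in\Lambda_N}\dim\mathcal W_\lambda\,\|\widehat F(\lambda)\|_2^2\le\int\|F(W)\|^2\,\mathrm dW, \tag{7}$$
with equality when $F\in\mathcal L_N$. Since $u_k$ commutes with $\pi(W)^{\otimes N}D_N$, we also have
$$(\mathbb I\otimes\bar u_k)|F\rangle_N=(u_k^\dagger\otimes\mathbb I)|F\rangle_N, \tag{8}$$
where the two tensor factors are the ports and the references.

### 3.2 One teleportation step

Let $Q\cong\mathcal H$ be the query register. Define a map from $R_1\cdots R_NQ$ to $R_2\cdots R_N$ by
$$Z_N=D_{N-1}^{\mathsf T}\;\langle\!\langle\mathbb I|_{R_1Q}\;(D_N^{\mathsf T})^{-1}.$$
For bosons, we set $Z_N=0$ on reference states with more photons than the largest number present in the probe. This makes $Z_N$ bounded. Such states never occur below, and we leave out the corresponding summands $\lambda$.

Suppose that $F$ takes values in $Q$ tensored with other registers. Contracting $R_1$ with $Q$ sends $|\pi(W)\rangle\!\rangle\otimes|\psi\rangle_Q$ to the state $\pi(W)|\psi\rangle$ on port 1. Therefore
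$$Z_N|F\rangle_N=|\pi F\rangle_{N-1},\qquad(\pi F)(W)=\pi(W)F(W), \tag{9}$$
where port 1 has taken the place of $Q$. The map $Z_N$ may have a very large norm. It nevertheless becomes a physical operation when preceded by a random $\bar u_k$.

**Lemma 3.1.** *The operator $\Theta=\int_{\Gamma_N}\bar u_k^\dagger Z_N^\dagger Z_N\bar u_k\,\mathrm dk$ satisfies $\Theta\preceq\mathbb I$. Its expectation in $|F\rangle_N$ is $\||\pi F\rangle_{N-1}\|^2$.*

*Proof.* The map $Z_N$ does not act on the ports, so (8) and (9) give
$$Z_N\bar u_k|F\rangle_N=u_k^\dagger|\pi F\rangle_{N-1}. \tag{10}$$
This proves the second claim.

The operator $\Theta$ commutes with every $\bar u_k$. The $\mathcal M_\lambda$ are irreducible and inequivalent, so Schur's lemma gives $\Theta=\bigoplus_\lambda\mathbb I_{\overline{\mathcal M}_\lambda}\otimes\Theta_\lambda$, with $\Theta_\lambda$ acting on $\overline{\mathcal W}_\lambda\otimes Q$.

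Take unit vectors $\zeta\in\overline{\mathcal W}_\lambda\otimes Q$ and $w\in\mathcal W_\lambda$. For bosons it suffices to take $\zeta$ with bounded photon number. Let $\Phi_\lambda$ be the maximally entangled state on $\mathcal M_\lambda\otimes\overline{\mathcal M}_\lambda$. By Fourier inversion, $w\otimes\Phi_\lambda\otimes\zeta=|F\rangle_N$ for some $Q$-valued $F\in\mathcal L_N$ with $\int\|F\|^2=1$. By (7),
$$\langle\zeta|\Theta_\lambda|\zeta\rangle=\big\||\pi F\rangle_{N-1}\big\|^2\le\int\|\pi(W)F(W)\|^2\,\mathrm dW=1.\qquad∎$$

### 3.3 The simulator

Choose a unit vector $f\in\mathcal L_N$. The simulator prepares $|f\rangle_N$ and applies $\mathcal E^{[N]}$ to the ports. When $M$ ports remain, it answers a query as follows.

1. It applies the instrument with Kraus operators $Z_M\bar u_k$, $k\in\Gamma_M$, to the references and the query register. By Lemma 3.1, a failure outcome $\sqrt{\mathbb I-\Theta}$ completes the instrument. After a failure it outputs the vacuum.
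2. On outcome $k$, it applies the beam-splitter network $v_k$ to the stored channel outputs.
3. It returns the first of these outputs and keeps the other $M-1$.

To analyze this, fix a strategy and a purified input, and dilate $\mathcal E$ and all operations of the strategy. Let $\phi_1$ be the pure state just before the first query. Let $T_i$ be the isometry consisting of the $i$-th query and the operation that follows it. Define
$$\phi_{i+1}(W)=T_i\,\pi(W)\,\phi_i(W). \tag{11}$$
Then $\phi_{n+1}(W)$ purifies the output of $\mathfrak S(\mathcal E\circ\mathrm{Ad}_{\pi(W)})$.

**Proposition 3.2.** *Suppose that $f\phi_{i+1}\in\mathcal L_{N-i}$ for $0\le i\le n$ and every input. For fermions, suppose also that the ports of $|f\rangle_N$ have definite total parity and that every query lies in the even subspace. Then the simulator never fails, and*
$$\widetilde{\mathfrak S}(\mathcal E)=\int_G|f(W)|^2\;\mathfrak S\big(\mathcal E\circ\mathrm{Ad}_{\pi(W)}\big)\,\mathrm dW. \tag{12}$$

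*Proof.* Put $M=N-i+1$. We show by induction that, before query $i$, the joint state is $\mathcal E^{[M]}$ applied to the ports of $|f\phi_i\rangle_M$, with the dilating registers traced out. For fermions we also show that the ports of this vector have definite total parity. Both statements hold for $i=1$.

The instrument and $\mathcal E^{[M]}$ act on different registers, so they commute. By (2), the correction $v_k$ after $\mathcal E^{[M]}$ equals $u_k$ before it. By (10), every outcome $k$ therefore leads to the same state, namely $\mathcal E^{[M]}$ applied to
$$Z_M|f\phi_i\rangle_M=|f\,\pi\phi_i\rangle_{M-1}.$$
The function $f\,\pi\phi_i=T_i^\dagger f\phi_{i+1}$ lies in $\mathcal L_{M-1}$. By (7) this vector has norm one, so the failure probability is zero.

For fermions, $Z_M$ does not change the total parity of the ports. Port 1 is even, since $\pi(W)$ preserves parity. The remaining ports thus have definite total parity.

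In both settings (3) now applies. The returned register has passed through $\mathcal E$, and the other ports through $\mathcal E^{[M-1]}$. Dilating this use of $\mathcal E$ and applying the strategy's next operation gives $|f\phi_{i+1}\rangle_{M-1}$. This completes the induction.

At the end, the remaining ports and references are discarded. The map (6) is an isometry on $\mathcal L_{N-n}$, so the state left behind is $\int|f|^2\,|\phi_{n+1}\rangle\langle\phi_{n+1}|\,\mathrm dW$. ∎

## 4 Proof of Theorem 1.1

### 4.1 Reducing to even queries

Put $s=m+1$ and $\mathcal E'=\mathrm{id}\otimes\mathcal E$, with one idle mode placed first. This is a Gaussian channel with $s$ input modes.

A query to $\mathcal E$ can be made as follows. Copy the parity of the input into the idle mode, apply $\mathcal E'$, add the parity of the output of $\mathcal E$ to the idle mode, and discard that mode. By (1), the discarded mode holds $|a|\bmod2$, so the procedure implements $\mathcal E$ exactly. The input to $\mathcal E'$ is always even.

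We include this encoding and decoding in the simulator. It then suffices to simulate even queries to $\mathcal E'$, with $G=\mathsf{Spin}(2s)$.

### 4.2 Choosing the probe

Let $W_+$ be the restriction of $W$ to the even subspace, and put $c(W)=1-|\operatorname{tr}W_+|/2^{s-1}$.

The character of $\pi$ is real, so $\pi\cong\bar\pi$. Hence $\mathcal L_N$ is also the span of the entries of $W^{\otimes N}$. In particular $\mathcal L_a\mathcal L_b\subseteq\mathcal L_{a+b}$ and $1\in\mathcal L_2$, so $\mathcal L_a\subseteq\mathcal L_{a+2}$.

**Lemma 4.1.** *For every integer $L\ge1$, there is a class function $f\in\mathcal L_{2L}$ of norm one, with $f(\omega W)=\pm f(W)$ for a fixed sign, such that*
$$\int c(W)\,|f(W)|^2\,\mathrm dW\le\frac{\pi^2s^3}{6(L+s)^2}.$$

*Proof.* For $1\le\ell\le s$, put $\alpha_\ell=(2\ell-1)\pi/(2(L+s))$. Let $\varphi_\ell$ be the normalization of
$$\sum_{|t|<L+s}\cos(\alpha_\ell t)\,e^{it\theta}.$$
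Since $\cos(\alpha_\ell(L+s))=0$, its coefficient vector is an eigenvector of the adjacency matrix of a path, with eigenvalue $2\cos\alpha_\ell$. These eigenvalues are distinct. So the $\varphi_\ell$ are orthonormal, and $\int\cos\theta\,|\varphi_\ell|^2\mathrm d\nu=\cos\alpha_\ell$.

Each $\varphi_\ell$ is a polynomial in $\cos\theta$ of degree less than $L+s$. Put $x_j=\cos\theta_j$, and let $f_0$ be the normalization of
$$\frac{\det[\varphi_\ell(\theta_j)]}{\prod_{j<k}(x_j-x_k)}.$$
This is a symmetric polynomial of degree at most $L$ in each $x_j$. It is therefore a polynomial of total degree at most $L$ in the elementary symmetric polynomials $e_k(x)$.

The minors of $R(W)$ are matrix entries of $\mathrm{Ad}_W$ in the basis of Majorana monomials, so they lie in $\mathcal L_2$. The identity
$$\det(\mathbb I+tR(W))=\sum_{k=0}^s(1+t^2)^{s-k}(2t)^ke_k(x)$$
then shows that each $e_k(x)$ lies in $\mathcal L_2$. Hence $f_0\in\mathcal L_{2L}$.

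Under $|f_0|^2\mathrm dW$ the angles have the Slater density. By (5),
$$\mathbb E\sum_j\sin^2\frac{\theta_j}2=\sum_{\ell=1}^s\sin^2\frac{\alpha_\ell}2\le\frac{\pi^2s^3}{12(L+s)^2}.$$
Since $|\operatorname{tr}W|\le|\operatorname{tr}W_+|+2^{s-1}$, we have
$$c(W)\le2\Big(1-\prod_j\big|\cos\tfrac{\theta_j}2\big|\Big)\le2\sum_j\sin^2\tfrac{\theta_j}2 .$$
Thus $f_0$ satisfies the stated bound.

Finally let $f_\pm(W)=\frac12(f_0(W)\pm f_0(\omega W))$. These are class functions in $\mathcal L_{2L}$ with $f_\pm(\omega W)=\pm f_\pm(W)$. They satisfy
$$|f_+(W)|^2+|f_-(W)|^2=\tfrac12\big(|f_0(W)|^2+|f_0(\omega W)|^2\big).$$
Since $c(\omega W)=c(W)$, one of them is nonzero and, after normalization, has average cost at most that of $f_0$. ∎

### 4.3 Bounding the error

**Lemma 4.2.** *Let $U$ be a random unitary on the query space with $\mathbb E\,U=(1-\kappa)\mathbb I$, where $\kappa\ge0$. Every $n$-query sequential strategy and every channel satisfy*
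$$\big\|\mathbb E\,\mathfrak S(\mathcal E\circ\mathrm{Ad}_U)-\mathfrak S(\mathcal E)\big\|_\diamond\le4n^2\kappa.$$

*Proof.* For every fixed unit vector $\xi$, possibly entangled with other registers,
$$\mathbb E\|(U-\mathbb I)\xi\|^2=\mathbb E\|(U^\dagger-\mathbb I)\xi\|^2=2\kappa.$$
Use (11) with $U$ in place of $\pi(W)$. Put $\phi_i^0=\phi_i(\mathbb I)$ and $\delta_i=\phi_i(U)-\phi_i^0$. Then $\delta_1=0$ and
$$\delta_{i+1}=T_i\big[U\delta_i+(U-\mathbb I)\phi_i^0\big].$$
By the triangle inequality, $(\mathbb E\|\delta_i\|^2)^{1/2}\le(i-1)\sqrt{2\kappa}$. Taking expectations in the recursion gives
$$\mathbb E\,\delta_{i+1}=T_i\big[\mathbb E\,\delta_i+\mathbb E\,(U-\mathbb I)\delta_i-\kappa\phi_i^0\big].$$
Pairing the middle term with a fixed unit vector and applying Cauchy–Schwarz bounds its norm by $2\kappa(i-1)$. Summing over $i$ gives $\|\mathbb E\,\delta_{n+1}\|\le n^2\kappa$.

The averaged final state therefore differs from the ideal one, in trace norm, by at most $2\|\mathbb E\,\delta_{n+1}\|+\mathbb E\|\delta_{n+1}\|^2\le4n^2\kappa$. ∎

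Set $L=\lfloor2.6\,s^{3/2}n/\sqrt\varepsilon\rfloor$ and $N=2L+2n$, and take $f$ from Lemma 4.1. Since $s\ge2$ and $\varepsilon\le1$, we have $N\le6s^{3/2}n/\sqrt\varepsilon$.

We check the hypotheses of Proposition 3.2. The function $\phi_{i+1}$ is homogeneous of degree $i$ in the entries of $W$. Hence $f\phi_{i+1}\in\mathcal L_{2L+i}\subseteq\mathcal L_{N-i}$ for $i\le n$. The relation $f(\omega W)=\pm f(W)$ makes $|f\rangle_N$ an eigenvector of $\omega^{\otimes N}$ on the ports, so their total parity is definite. Thus (12) holds.

Draw $W$ with density $|f|^2$, and let $U=z(W)W_+$, where the phase $z$ is a class function chosen so that $\operatorname{tr}U\ge0$. On even queries, $\mathrm{Ad}_W=\mathrm{Ad}_U$. The law of $W$ is conjugation invariant and the even subspace is irreducible, so $\mathbb E\,U=(1-\kappa)\mathbb I$ with $\kappa=\mathbb E\,c(W)$. Lemmas 4.1 and 4.2 give
$$\|\widetilde{\mathfrak S}(\mathcal E)-\mathfrak S(\mathcal E)\|_\diamond\le\frac{2\pi^2n^2s^3}{3(L+s)^2}\le\varepsilon,$$
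because $2\pi^2/3<2.6^2$. This proves Theorem 1.1. ∎

## 5 Proof of Theorem 1.2

### 5.1 Strategies with a photon budget

Let $\Pi_p$ project the query register onto $p$ photons. Expanding (11) gives
$$\phi_{i+1}(W)=\sum_{p_1,\dots,p_i}T_i\pi(W)\Pi_{p_i}\cdots T_1\pi(W)\Pi_{p_1}\phi_1 .$$
The squared norm of a summand is the probability of observing the photon numbers $p_1,\dots,p_i$ when the channel is $\mathcal E\circ\mathrm{Ad}_{\pi(W)}$. It vanishes if their sum exceeds $E$. Hence $\phi_{i+1}$ is a polynomial of degree at most $E$ in the entries of $W$.

Set $N=n+m$ and $L=\lfloor17mE/\sqrt\varepsilon\rfloor$. Take $g$ from Lemma 2.3, and put
$$f(W)=\overline{g(W)\det(W)^E}.$$
The ports of the probe carry at most $mL+mE\le18m^2E/\sqrt\varepsilon$ photons.

For $i\le n$ we have $N-i\ge m$. By Lemma 2.1, $\mathcal L_{N-i}$ then consists of all polynomials in the entries of $\overline W$. For unitary $W$, the product $W_{jk}\overline{\det W}$ is a cofactor of $\overline W$. It follows that $f\phi_{i+1}\in\mathcal L_{N-i}$, so (12) holds with density $|g|^2$.

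Write $W=e^{iH}$ with $\|H\|_\infty=\vartheta(W)$. The unit vector $\phi(t)=\phi_{n+1}(e^{itH})$ is a finite exponential sum with frequencies of modulus at most $E\vartheta(W)$. Bernstein's inequality [Boa54] states that a scalar exponential sum $h$ with frequencies in $[-\Omega,\Omega]$ has $\sup|h'|\le\Omega\sup|h|$. Applying it to inner products with fixed unit vectors gives $\|\phi'\|\le E\vartheta$ and $\|\phi''\|\le E^2\vartheta^2$.

Thus $\rho(t)=|\phi(t)\rangle\langle\phi(t)|$ has $\|\rho''\|_1\le4E^2\vartheta^2$, and Taylor's formula gives
$$\big\|\tfrac12(\rho(1)+\rho(-1))-\rho(0)\big\|_1\le2E^2\vartheta(W)^2.$$
Since $W$ and $W^{-1}$ have the same law, the simulation error is at most
$$2E^2\,\mathbb E\,\vartheta^2\le\frac{280\,m^2E^2}{(L+1)^2}\le\varepsilon.$$
This proves part (a).

### 5.2 Strategies with a mean photon constraint

Measuring photon numbers to enforce a budget would disturb the strategy. We instead count photons in a register whose initial value is spread out coherently, as in [Åbe14].

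**Lemma 5.1.** *For every integer $E\ge1$, there is a fixed preprocessing of the queries that gives every strategy photon budget $E$. If the mean photon numbers $\bar n_i$ of the original queries, on a given channel and input, sum to at most $\bar E$, then the output changes by at most $6(\bar E/E)^{1/4}$ in trace norm.*

*Proof.* Attach a counter with basis $|0\rangle,\dots,|E\rangle$, in the unit vector $\chi$ with $\chi_j\propto\sin((j+1)\pi/(E+2))$. Let $S|j\rangle=|j-1\rangle$ and $S|0\rangle=0$. Before each query, apply the instrument whose successful branch is the partial isometry
$$C=\sum_pS^p\otimes\Pi_p.$$
On the other branch, replace this query and all later ones by the vacuum. Since $S^{E+1}=0$, the new strategy has budget $E$.

The sine state satisfies $\|(S^\dagger-\mathbb I)\chi\|\le\pi/(E+2)$. Telescoping, together with the trivial bound $2$, gives
$$\|(S^{\dagger p}-\mathbb I)\chi\|\le\frac\pi{E+2}\min(p,E+1). \tag{13}$$

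Let $\phi_i^0$ be the original purified state before query $i$. The successful branch of the new strategy is $F_1=\chi\otimes\phi_1^0$ and $F_{i+1}=T_iCF_i$. Put
$$w_i=\sum_p\min(p,E+1)\|\Pi_pF_i\|^2.$$
Consider the expectation in $F_i$ of the counter value plus $E+1$. It starts at most $2E+1$ and stays nonnegative. At step $i$, a surviving component with $p$ photons lowers it by $p$ times its weight, and a component removed by $C$ lowers it by at least $E+1$ times its weight. Hence $\sum_iw_i\le2E+1$.

Let $o_i=\langle\chi\otimes\phi_i^0|F_i\rangle$. By (13) and Cauchy–Schwarz,
$$|o_{i+1}-o_i|=|\langle\chi\otimes\phi_i^0|(C-\mathbb I)F_i\rangle|\le\frac\pi{E+2}\sqrt{\bar n_iw_i}.$$
Summing gives $|1-o_{n+1}|\le\pi\sqrt{2\bar E/E}$. The two outputs have purifications with overlap $o_{n+1}$, so their trace-norm distance is at most $2\sqrt{2|1-o_{n+1}|}\le6(\bar E/E)^{1/4}$. ∎

Include this preprocessing in the simulator with $E=\lceil(12/\varepsilon)^4\bar E\rceil$, and apply part (a) with error $\varepsilon/2$. This proves part (b). ∎

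## 6 Proof of Theorem 1.3

### 6.1 From retrieval to estimation

Let $\Psi_x$ be unit vectors in a finite-dimensional space, let $\mu$ be a prior on $x$, and put $\rho=\mathbb E\,|\Psi_x\rangle\langle\Psi_x|$. The *pretty good measurement* returns an estimate $y$, and $(x,y)$ has joint law
$$|\langle\Psi_y|\rho^{-1/2}|\Psi_x\rangle|^2\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$
We write $\mathbb E_{\rm pg}$ and $\Pr_{\rm pg}$ for this law.

**Lemma 6.1.** *Let $V_x$ be unitaries on $\mathbb C^d$. Suppose that a fixed channel, given $\Psi_x$ and an input, implements $V_x$ with average entanglement fidelity $F$. Then*
$$F_{\rm pg}:=\mathbb E_{\rm pg}\big|\operatorname{tr}(V_y^\dagger V_x)/d\big|^2\ge F^2.$$

*Proof.* Let $T$ be a dilation of the channel, with its output projected onto $\mathbb C^d$ if necessary, so that $\|T\|_\infty\le1$. Define environment vectors
$$j_x=\tfrac1d\operatorname{tr}_{\mathbb C^d}\big[(\mathbb I\otimes V_x^\dagger)\,T\,(|\Psi_x\rangle\otimes\mathbb I)\big].$$
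The entanglement fidelity at $x$ is $\|j_x\|^2$. Put $\sigma=\mathbb E\,|j_x\rangle\langle j_x|$ and $A=\mathbb E\,|\Psi_x\rangle\langle j_x|\otimes V_x^\dagger$. Then $\operatorname{tr}\sigma=F$ and $dF=\operatorname{tr}(TA)\le\|A\|_1$.

Let $A'=(\rho^{-1/4}\otimes\mathbb I)A(\sigma^{-1/4}\otimes\mathbb I)$. Hölder's inequality gives $\|A\|_1\le d^{1/2}F^{1/4}\|A'\|_2$. For independent $x,y\sim\mu$, Cauchy–Schwarz gives
$$\|A'\|_2^2=\mathbb E\Big[\langle\Psi_y|\rho^{-1/2}|\Psi_x\rangle\operatorname{tr}(V_yV_x^\dagger)\,\langle j_x|\sigma^{-1/2}|j_y\rangle\Big]\le d\sqrt{F_{\rm pg}}\sqrt F,$$
since $\mathbb E|\langle j_x|\sigma^{-1/2}|j_y\rangle|^2=\operatorname{tr}\sigma$. Combining these bounds gives $F\le F^{1/2}F_{\rm pg}^{1/4}$. ∎

### 6.2 A limit on estimation

**Lemma 6.2.** *For all $m,n\ge1$, there is a prior $\mu$ on $\mathsf U(m)$ with the following property. If the unit vector $\Psi_U$ is a polynomial of degree at most $P$ in the entries of $U$, then for every $\eta>0$ the estimate $\widehat U$ satisfies*
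$$\Pr_{\rm pg}\Big[\|\widehat U^n-U^n\|_2\le\eta\sqrt m\Big]\le2\Big[10\eta\Big(18+\frac P{m^2n}\Big)\Big]^{m^2}.$$

*Proof.* Take $g$ from Lemma 2.3 with $L=17mn$. By Markov's inequality, the event $\vartheta(U)\le1/n$ has probability at least $1/2$ under $|g|^2\mathrm dU$. Let $\mu$ be the law conditioned on this event. Its density is at most $2|g|^2$.

*Taking roots.* Let $U$ and $\widehat U$ have eigenphases $\theta_j,\hat\theta_k\in[-1/n,1/n]$ and eigenvectors $b_j,\hat b_k$. Then
$$\|\widehat U^n-U^n\|_2^2=\sum_{j,k}|e^{in\theta_j}-e^{in\hat\theta_k}|^2\,|\langle b_j|\hat b_k\rangle|^2.$$
Since $\sin x\ge\frac56x$ on $[0,1]$, we get $\|\widehat U-U\|_2\le\frac{1.2}n\|\widehat U^n-U^n\|_2$. The event in the lemma therefore places $U$ in the Frobenius ball of radius $r\sqrt m$ around $\widehat U$, where $r=1.2\eta/n$.

*The volume of a ball.* In such a ball around the identity, $\sum_j\theta_j^2\le mt^2$ with $t=\pi r/2$. Put $\beta=m/t^2$. Weyl's formula and Mehta's Gaussian integral [Meh04] bound its Haar measure by
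$$\frac{e^{m^2/2}}{m!\,(2\pi)^m}\int_{\mathbb R^m}e^{-\beta\sum_j\theta_j^2/2}\prod_{j<k}(\theta_j-\theta_k)^2\,\mathrm d\theta=\frac{e^{m^2/2}\prod_{j<m}j!}{(2\pi)^{m/2}\beta^{m^2/2}}\le(\sqrt e\,t)^{m^2}\le(3r)^{m^2}.$$

*Polynomials cannot concentrate.* Put $P'=P+17m^2n$. Polynomials of degree at most $P'$ form a translation-invariant space of functions on $\mathsf U(m)$, of dimension
$$\Delta\le\binom{P'+m^2}{m^2}\le\big(e(1+P'/m^2)\big)^{m^2}.$$
By translation invariance, the squared moduli of an orthonormal basis sum to the constant $\Delta$. Every $h$ in the space thus satisfies $\sup|h|^2\le\Delta\int|h|^2$.

Apply this to $h_{\widehat U}(U)=g(U)\langle\Psi_{\widehat U}|\rho^{-1/2}|\Psi_U\rangle$. The probability in the lemma is at most
$$2\Delta(3r)^{m^2}\iint|h_{\widehat U}(U)|^2\,\mathrm dU\,\mathrm d\mu(\widehat U)\le2\Delta(3r)^{m^2}.$$
The claim follows from $3.6e<10$. ∎

### 6.3 Parts (a) and (b)

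For fermions, take the channel $\mathrm{Ad}_{\wedge^\bullet U}$ and the strategy that applies it $n$ times to its input. The target is $V_U=\wedge^\bullet U^n$. The purified stored state $\Psi_U$ has degree at most $P=mN$ in the entries of $U$. If $\theta_j$ are the eigenphases of $\widehat U^{-n}U^n$, then
$$\big|\operatorname{tr}(V_{\widehat U}^\dagger V_U)/2^m\big|^2=\prod_j\cos^2\frac{\theta_j}2\le\exp\big(-\tfrac14\|\widehat U^n-U^n\|_2^2\big). \tag{14}$$

For bosons, take the channel $\mathrm{Ad}_{\pi(U)}$. The input is one photon in the $m$ query modes and $m$ idle modes, and the strategy passes the query modes through the channel $E$ times. It replaces any query with more than one photon by the vacuum. This ensures budget $E$ and has no effect on our channels. The target is $V_U=U^E\oplus\mathbb I_m$, and $\Psi_U$ has degree at most $P$. Unused queries play no role, so we write $n=E$. By convexity,
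$$\big|\operatorname{tr}(V_{\widehat U}^\dagger V_U)/2m\big|^2\le\frac1m\sum_j\cos^2\frac{\theta_j}2=1-\frac{\|\widehat U^n-U^n\|_2^2}{4m}. \tag{15}$$

In both cases the simulator implements $V_U$ with entanglement fidelity at least $1-\varepsilon/2$. Lemma 6.1, with the prior of Lemma 6.2, gives $F_{\rm pg}\ge1-\varepsilon$. So the left side of (14) or (15) is at least $1-2\varepsilon$ with probability at least $1/2$. On this event $\|\widehat U^n-U^n\|_2\le\eta\sqrt m$, where
$$\eta=3\sqrt{\varepsilon/m}\ \text{ for fermions},\qquad\eta=3\sqrt\varepsilon\ \text{ for bosons}.$$

Lemma 6.2 now forces $10\eta(18+P/(m^2n))\ge1/4$. For $\varepsilon\le10^{-8}$ we have $18\le1/(80\eta)$, and hence $P\ge m^2n/(80\eta)$. Substituting the two values of $\eta$, with $P=mN$ for fermions, proves (a) and (b). ∎

### 6.4 Part (c)

**The problem.** Put $d=2^m$. For a unit vector $\xi\in\mathbb C^{2d}\cong\mathcal F_m\oplus\mathcal F_m$, let $\tau_\xi$ be the following state of $2d$ fermionic modes: one particle in mode $\xi$ with probability $1/n$, and the vacuum otherwise. It can be prepared by creating a pair with amplitude $n^{-1/2}$, rotating one particle into mode $\xi$, and discarding the other. So
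$$\mathcal E_{U,\xi}(\cdot)=\mathrm{Ad}_{\wedge^\bullet U}(\cdot)\otimes\tau_\xi$$
is a Gaussian channel. Let $V_U=\wedge^\bullet U^n$, and let $\Pi_U$ project onto the graph $\{\psi\oplus V_U\psi\}$. The problem is to decide whether $\|\Pi_U\xi\|^2=1$ or $\|\Pi_U\xi\|^2\le2/3$.

**A sequential strategy.** Each emitted particle gives a copy of $\xi=\xi_0\oplus\xi_1$, which can be stored on a qubit and a copy of $\mathcal F_m$. By Markov's inequality, $40n$ queries yield four copies except with probability $1/10$.

Since $\wedge^\bullet U$ fixes the vacuum, controlled swaps with a vacuum register make its queries controllable. So $n$ queries turn a copy into $V_U\xi_0\oplus\xi_1$. Measuring the qubit in the Hadamard basis gives $+$ with probability $\frac12\|V_U\xi_0+\xi_1\|^2=\|\Pi_U\xi\|^2$. Accept if all four tests give $+$. This uses $44n$ queries and errs with probability at most $1/10+(2/3)^4<1/3$.

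**Parallel strategies.** Suppose that $N\le m^{3/2}n/(100\sqrt{\ln m})$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $n$.

Draw $U$ from the prior of Lemma 6.2. In the first ensemble, $\xi$ is uniform in the range of $\Pi_U$. In the second, $\xi$ is uniform in $\mathbb C^{2d}$. In the latter case $\|\Pi_U\xi\|^2$ has the $\mathrm{Beta}(d,d)$ law, so the promise holds with probability $1-o(1)$.

After its queries, a purified parallel strategy holds $\Psi_U\otimes\tau_\xi^{\otimes N}$, where $\Psi_U$ has degree at most $mN$. Put $J=\lfloor m^{3/2}\rfloor$. The expected number of emitted particles is $N/n=o(J)$. Hence a fixed channel prepares $\tau_\xi^{\otimes N}$ from $\xi^{\otimes J}$ with error $o(1)$. It therefore suffices to show that the averages $\rho_1$ and $\rho_0$ of $\Psi_U\otimes\xi^{\otimes J}$ over the two ensembles satisfy $\|\rho_1-\rho_0\|_1=o(1)$.

Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $J$ copies. Then
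$$\rho_0=\rho\otimes\frac{\Pi_{\rm sym}}{\binom{2d+J-1}J},\qquad\rho_1=\mathbb E\,|\Psi_U\rangle\langle\Psi_U|\otimes\sigma_U,\qquad\sigma_U=\frac{\Pi_U^{\otimes J}\Pi_{\rm sym}}{\binom{d+J-1}J}.$$
By Hölder's inequality,
$$\|\rho_1-\rho_0\|_1^2\le\big\|\rho_0^{-1/4}(\rho_1-\rho_0)\rho_0^{-1/4}\big\|_2^2=\mathbb E_{\rm pg}\,q(U,\widehat U)-1, \tag{16}$$
where $q(U,\widehat U)=\binom{2d+J-1}J\operatorname{tr}(\sigma_U\sigma_{\widehat U})$.

To bound $q$, put $B=\mathbb I+\frac12(V_{\widehat U}^\dagger V_U+V_U^\dagger V_{\widehat U})$, so that $0\preceq B\preceq2\mathbb I$. For $\xi=(\psi\oplus V_U\psi)/\sqrt2$ we have $\langle\xi|\Pi_{\widehat U}|\xi\rangle=\frac12\langle\psi|B|\psi\rangle$. The ratio of the two binomial coefficients is at most $2^J$. For uniform $\psi\in\mathbb C^d$, this gives
$$q\le\mathbb E_\psi\langle\psi|B|\psi\rangle^J\le2^J.$$

For a second bound, expand the moment over permutations and use $\operatorname{tr}B^k\le2^{k-1}\operatorname{tr}B$:
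$$\mathbb E_\psi\langle\psi|B|\psi\rangle^J=\frac{\sum_{\tau\in S_J}\prod_{\text{cycles }C\text{ of }\tau}\operatorname{tr}B^{|C|}}{d(d+1)\cdots(d+J-1)}\le\prod_{j=0}^{J-1}\frac{\operatorname{tr}B+2j}{d+j}\le\Big(1+\frac{|\operatorname{tr}(V_{\widehat U}^\dagger V_U)|+2J}d\Big)^J.$$

Set $\eta=4\sqrt{\ln m/m}$. If $\|\widehat U^n-U^n\|_2>\eta\sqrt m$, then (14) gives $|\operatorname{tr}(V_{\widehat U}^\dagger V_U)|/d\le m^{-2}$, and the second bound gives $q\le1+o(1)$. By Lemma 6.2, the opposite event has probability at most
$$2\Big[40\sqrt{\tfrac{\ln m}m}\Big(18+\frac N{mn}\Big)\Big]^{m^2}\le2\,(0.4+o(1))^{m^2}.$$
Since $q\le2^J$, this event contributes $o(1)$ to (16). Thus $\|\rho_1-\rho_0\|_1=o(1)$, and for large $m$ no such parallel strategy solves the problem. This proves Theorem 1.3. ∎
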